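# Rank-Constrained Separable Semidefinite Programming With Exact and Approximate Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a downlink that shares its band with other systems, the service constraints must be met exactly, while the many interference limits may allow a small error. The relaxed design problem is a complex separable semidefinite program (SDP). Huang and Palomar showed that such a program has an optimal solution whose squared ranks sum to at most the number of constraints. We extend their theorem to a weighted count, in which a constraint with a tolerance receives an exponentially decaying weight. In particular, for a solvable program, one can keep the optimal value and $M$ constraint values unchanged, keep $N$ further constraints with positive semidefinite data within a factor $1\pm\epsilon$, and obtain $\sum_l(\operatorname{rank}X_l-t)_+^2\le M$ with $t=O(\epsilon^{-2}\ln(1+\epsilon^2(\sqrt{M+N}-\sqrt M)))$, whatever the number of blocks. For all $M$, $N$, and $\epsilon\le1/25$, this order of $t$ is optimal up to an additive constant. The absolute constants are large, so the gain is asymptotic. We also determine the exact rank bound under any number of homogeneous individual shaping constraints.**

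***Index Terms*—Downlink beamforming, individual shaping constraints, partial coloring, rank reduction, separable semidefinite program.**

## I. Introduction

Downlink beamformers are commonly designed by semidefinite relaxation [2]. The relaxed problem has one matrix variable per user, and the rank of that matrix is the number of beams needed to realize it. It is therefore important to know how small the ranks can be made.

Building on the argument of Barvinok [3] and Pataki [4], Huang and Palomar [1] proved that a complex separable SDP has an optimal solution whose squared ranks sum to at most the number of constraints. Further conditions for rank-one solutions appear in [5]–[7]. The count of [1] is used in [8] and [9] to choose the number of beams, and related counts for sensing systems are derived in [10]. These bounds charge a full unit for every constraint that they preserve.

A second line of work allows errors. For one matrix and $N$ positive semidefinite constraints, rank $O(\epsilon^{-2}\ln N)$ suffices for relative error $\epsilon$; see So, Ye, and Zhang [11]. Jain [12] recently sharpened this estimate for rank-one data and obtained the optimal dimension in the Johnson–Lindenstrauss lemma, matching the lower bounds of [13] and [14]. These theorems keep no constraint exact.

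In this paper, we treat both kinds of constraints together, for any number of blocks. The contributions are i) a weighted rank bound that contains [1, Th. 3.2] as its zero-tolerance case; ii) matching upper and lower bounds on the extra rank that $N$ approximate constraints require beyond $M$ exact ones; and iii) the sharp form of the bound of [1, Th. 4.4] for individual shaping constraints.

Several ingredients come from earlier work. The update $V(I\pm\Delta)V^H$, with $\Delta$ found by a walk among contractions, is that of Jain [12], who adapts the edge-walk of Lovett and Meka [15]. Exponential weights appear in [15], and two-sided freezing of eigenvalues in [18]. Our potential and its eigenvalue count are block versions of those of Bansal, Laddha, and Vempala [16]; see also [19]. For linear programs, Bansal [17] combined exact constraints with concentration. The main new ingredients are an averaging inequality, which keeps the coefficient of $M$ equal to one and introduces no dependence on the number of blocks, and a lower bound in the presence of exact constraints.

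Section II formulates the problem. Section III establishes the weighted bound and its sharpness. Section IV treats individual constraints, Section V returns to beamforming, and Section VI concludes. The longer proofs are in the Appendix.

*Notation:* $\mathcal H^K$ is the real space of $K\times K$ Hermitian matrices, of dimension $K^2$, and $A\bullet B=\operatorname{tr}(AB)$. For tuples, $A\bullet X=\sum_lA_l\bullet X_l$ and $\|A\|_F^2=A\bullet A$, while products and $\succeq$ are componentwise. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_*$ is the nuclear norm. We write $x_+=\max\{x,0\}$ and $x_+^2=(x_+)^2$.

## II. Motivation and Problem Formulation

### A. Relaxation of the Beamforming Problem

Suppose that $L$ users are served under signal-to-interference-plus-noise ratio (SINR) targets $\rho_m>0$ and $N$ soft-shaping interference limits $\tau_m$. The relaxed power minimization problem [1] is

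$$
\text{(SDR)}\quad\begin{cases}
\min & \sum_l\operatorname{tr}X_l\\
\text{s.t.} & R_{mm}\bullet X_m-\rho_m\sum_{l\ne m}R_{ml}\bullet X_l\ge\rho_m\sigma_m^2,\quad m=1,\dots,L\\
& \sum_lS_{ml}\bullet X_l\le\tau_m,\quad m=1,\dots,N\\
& X_l\succeq0,\quad l=1,\dots,L.
\end{cases}
$$

Here $\sigma_m^2>0$, and the matrices $R_{ml},S_{ml}\succeq0$ have arbitrary rank. When a whole sector or region is protected, $N$ can be much larger than $L$.

### B. General Separable SDP

More generally, we consider

$$
\text{(P)}\quad\begin{cases}
\min & C\bullet X\\
\text{s.t.} & A_m\bullet X\trianglerighteq_m b_m,\quad m\in\mathcal I_0\cup\mathcal I_1\cup\dots\cup\mathcal I_L\\
& X=(X_1,\dots,X_L)\succeq0,
\end{cases}
$$

where $C$ and $A_m=(A_{m1},\dots,A_{mL})$ belong to $(\mathcal H^K)^L$ and $\trianglerighteq_m\in\{\le,=,\ge\}$. The index sets are finite and disjoint. Constraints in $\mathcal I_0$ are arbitrary and are called *joint*. For $l\ge1$, constraints in $\mathcal I_l$ involve only $X_l$ and are called *individual*. We call (P) *solvable* if its minimum is attained.

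Without individual constraints, and with (P) and its dual solvable, [1, Th. 3.2] gives an optimal solution with

$$
\sum_l\operatorname{rank}^2(X_l)\le|\mathcal I_0|.\tag{1}
$$

### C. Tolerances and Weights

Fix an optimal solution $\hat X$. We measure the error in constraint $m$ against

$$
\nu_m=\sum_l\big\|\hat X_l^{1/2}A_{ml}\hat X_l^{1/2}\big\|_*.
$$

If $A_m\succeq0$, then $\nu_m=A_m\bullet\hat X$, so this is the usual relative error. Given $t\ge0$ and tolerances $\epsilon_m\in[0,1]$, define

$$
w_m=\min\Big\{1,\ 7\exp\Big(-\frac{t\epsilon_m^2}{20000}\Big)\Big\},\qquad W_g=\sum_{m\in\mathcal I_g}w_m,\quad g=0,\dots,L.\tag{2}
$$

## III. Rank-Constrained Solutions With Tolerances

### A. The Weighted Rank Bound

We begin with a variant of the classical dimension count.

**Lemma 3.1:** If (P) is solvable, it has an optimal solution with $\sum_l(\operatorname{rank}^2(X_l)-|\mathcal I_l|)_+\le|\mathcal I_0|$.

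*Proof:* See Appendix A. ∎

The next lemma supplies the direction for one round of rank reduction.

**Lemma 3.2:** Let $J\ge32$, and let $\Delta$ range over $\mathcal H^{r_1}\times\dots\times\mathcal H^{r_L}$, where $r_l\ge1$. For each $g=0,\dots,L$, suppose we are given $n_g$ homogeneous linear equations in $\Delta$ and finitely many *tests* $(a_i,\delta_i)$, $i\in T_g$, with $\|a_i\|_F\le1$ and $0<\delta_i\le1$. For $g\ge1$, these involve only block $g$. One further homogeneous linear equation may be given without being counted. Let $W_g$ be any numbers with

$$
W_g\ge n_g+\sqrt e\sum_{i\in T_g}\exp(-J\delta_i^2/192),\tag{3}
$$

and put $J_l=J+5\sqrt{W_l}$. Then some $\Delta$ satisfies all the equations, the conditions

$$
-I\preceq\Delta_l\preceq I,\qquad\operatorname{tr}\Delta_l=0,\qquad a_i\bullet\Delta\le\delta_i\qquad\text{for all }l,i,
$$

and the inequality

$$
\sum_{l:\ r_l>3J_l/4}\big(f_l^2-J_lr_l/16\big)_+\le W_0,\tag{4}
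$$

where $f_l$ is the number of eigenvalues of $\Delta_l$ in $(-1,1)$.

*Proof:* See Appendix B. ∎

Since $\operatorname{tr}\Delta_l=0$, the multiplicities of the eigenvalues $1$ and $-1$ differ by at most $f_l$. Their sum is $r_l-f_l$. Dropping the index $l$, the ranks $r^\pm$ of $I\pm\Delta_l$ therefore satisfy

$$
r^++r^-=r+f,\qquad|r^+-r^-|\le\min\{f,r-f\}.\tag{5}
$$

The joint equations force us to use the same sign in every block. The following inequality controls the average over the two signs.

**Lemma 3.3:** If $J>0$, $0\le f\le r$, and (5) holds, then

$$
(r^+-3J/4)_+^2+(r^--3J/4)_+^2\le(r-J)_+^2+(f^2-Jr/16)_+.\tag{6}
$$

The left side is zero when $r\le3J/4$.

*Proof:* See Appendix C. ∎

Thus one round lowers the level from $J$ to $3J/4$ and replaces the current count by at most its average with $W_0$. Repetition causes no loss in the count, which leads to the main theorem.

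**Theorem 3.4:** Let $\hat X$ be an optimal solution of (P), let $t\ge0$ and $\epsilon_m\in[0,1]$, and define $W_g$ by (2). Then there is $X^\star\succeq0$ such that

$$
C\bullet X^\star=C\bullet\hat X,\qquad|A_m\bullet X^\star-A_m\bullet\hat X|\le\epsilon_m\nu_m\quad\text{for all }m,\tag{7}
$$

and

$$
\sum_{l=1}^L\big(\operatorname{rank}(X_l^\star)-t-5\sqrt{W_l}\big)_+^2\le W_0.\tag{8}
$$

*Proof:* See Appendix D. ∎

Algorithm 1 gives the construction when some $w_m<1$. Otherwise, Lemma 3.1 suffices. We use the notation

$$
G_J(X)=\sum_l\big(\operatorname{rank}(X_l)-J-5\sqrt{W_l}\big)_+^2.
$$

**Algorithm 1: Rank reduction with tolerances**

*Input:* the data of (P), $\hat X$, $t$, and the $\epsilon_m$. *Output:* $X^\star$ satisfying (7) and (8).

1. Factor $\hat X_l=U_lU_l^H$ with full column rank. Replace $C$ and $A_m$ by $U^HCU$ and $U^HA_mU$, and set $X=I$.
2. Split $A_m=A_m^+-A_m^-$ into its positive and negative spectral parts.
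3. Let $k_0\ge0$ be the least integer with $t(4/3)^{k_0}\ge K$.
4. For $k=k_0,k_0-1,\dots,1$, put $J=t(4/3)^k$ and do the following.
   - Factor $X_l=V_lV_l^H$ with full column rank, omitting zero blocks.
   - Impose $(V^HCV)\bullet\Delta=0$, and $(V^HA_mV)\bullet\Delta=0$ whenever $w_m=1$.
   - If $w_m<1$, then for each $P\in\{A_m^+,A_m^-\}$ with $P\bullet X>0$, form the two tests $a=\pm V^HPV/(P\bullet X)$ with $\delta=(\epsilon_m/10)(3/4)^{k/2}$.
   - Obtain $\Delta$ from Lemma 3.2. Replace $X$ by whichever of $X^\pm=V(I\pm\Delta)V^H$ has the smaller $G_{3J/4}$.
5. Return $X^\star=UXU^H$.

The walks of Appendix B take $O(LK^3)$ steps in total. Each step consists of null-space and eigenvalue computations of polynomial size, which we treat as exact operations, as in [1].

With $t=0$, zero tolerances, and no individual constraints, (8) is exactly (1). The theorem also extends (1) for exactly optimal solutions, because slack can serve as tolerance.

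**Corollary 3.5:** Let $\hat X$ be optimal for (P), with no individual constraints. Put $s_m=\min\{1,|b_m-A_m\bullet\hat X|/\nu_m\}$, with $s_m=1$ if $\nu_m=0$. For every $t\ge0$, (P) has an optimal solution with

$$
\sum_l(\operatorname{rank}(X_l^\star)-t)_+^2\le\sum_m\min\{1,7e^{-ts_m^2/20000}\}.
$$

*Proof:* With $\epsilon_m=s_m$, (7) implies feasibility and optimality. ∎

### B. A Common Tolerance and Its Optimal Cost

For integers $M\ge0$, $N\ge1$, and for $0<\epsilon\le1$, define

$$
d=\sqrt{M+N}-\sqrt M,\qquad h=\epsilon^{-2}\ln(1+\epsilon^2d),\qquad c_1=40014.
$$

For one block, $d$ is the extra rank that (1) charges for adding $N$ constraints to $M$ others. We always have $h\le d$, and $h\to d$ as $\epsilon\to0$.

**Theorem 3.6:** Suppose that (P) has $M+N$ joint constraints and no individual ones, and that $A_m\succeq0$ for the last $N$. Let $\hat X$ be optimal. Then some $X^\star\succeq0$ has the same objective value and the same first $M$ constraint values as $\hat X$, has the last $N$ values within a factor $1\pm\epsilon$ of those of $\hat X$, and satisfies

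$$
\sum_l(\operatorname{rank}(X_l^\star)-c_1h)_+^2\le M.\tag{9}
$$

*Proof:* Apply Theorem 3.4 with $t=40000h$ and tolerances $0$ and $\epsilon$. The last $N$ constraints have a common weight $w\le\min\{1,7(1+\epsilon^2d)^{-2}\}$. Put $x_l=(\operatorname{rank}(X_l^\star)-t)_+$. The function $u\mapsto\sqrt{M+u^2N}$ is convex, and $v/(1+v)\le\ln(1+v)$ for $v\ge0$. Hence

$$
\|x\|\le\sqrt{M+wN}\le\sqrt M+\sqrt w\,d\le\sqrt M+3h.
$$

Let $y_l=(x_l-3h)_+$. If $y\ne0$, then

$$
\|x\|^2\ge\sum_{y_l>0}(y_l+3h)^2\ge(\|y\|+3h)^2.
$$

Thus $\|y\|^2\le M$ in all cases, which implies (9). ∎

For $L=1$, the rank is at most $\sqrt M+c_1h$. For example, with $N=M^2$ and fixed $\epsilon$, this is $\sqrt M+O(\ln M)$, whereas (1) gives about $M$. Both terms are necessary at the same time.

**Theorem 3.7:** There is an absolute constant $c_2>0$ with the following property. For all $M\ge0$, $N\ge1$, and $0<\epsilon\le1/25$, there is an instance of Theorem 3.6 with $L=1$, a suitable $K$, $C=0$, and $\hat X=I$ in which every $X\succeq0$ that keeps the first $M$ values exactly and the last $N$ within a factor $1\pm\epsilon$ satisfies

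$$
\operatorname{rank}(X)\ge\sqrt M+c_2h-2.
$$

*Proof:* See Appendix E. ∎

For $L=1$ and $M=0$, the order $h$ corresponds to the known bounds of [12]–[14], and we do not claim that case as new. One could also insert exact equations into the walk of [12] while they occupy a small fraction of its dimension. This would give a constant multiple of $\sqrt M$. Theorems 3.6 and 3.7 give the coefficient one and determine the order of the remaining term.

## IV. Rank-Constrained Solutions With Individual Shaping Constraints

### A. The Exact Bound

When a block has two homogeneous individual constraints that may be indefinite, [1, Th. 4.4] replaces its term $\operatorname{rank}^2(X_l)$ in (1) by $\operatorname{rank}(X_l)$. An elementary refinement of Lemma 3.1 shows that the square need not be lost.

**Theorem 4.1:** Suppose that (P) is solvable, has $M$ joint constraints, and has $b_m=0$ in every individual constraint. Suppose that at most $q_l$ of the matrices $A_{ml}$, $m\in\mathcal I_l$, are indefinite. Then (P) has an optimal solution whose ranks $r_l$ satisfy

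$$
\sum_{l:\ r_l>0}\max\{1,\ r_l^2-q_l\}\le M.\tag{10}
$$

Conversely, every profile with $0\le r_l\le K$ that satisfies (10) is the rank profile of the unique optimal solution of some such problem.

*Proof:* See Appendix A. ∎

For $q_l=2$, the ranks $1,2,3,4$ contribute $1,2,7,14$ to (10), compared with $1,2,3,4$ in [1]. If no block can vanish, the bound on the largest rank falls from $M-L+1$ to $\sqrt{M-L+3}$.

### B. Local Constraints

In a large network, each block may enter only a few of the interference constraints. The shift can then be chosen independently of $N$.

**Corollary 4.2:** In Theorem 3.6, suppose that for each $l$, at most $D$ of the last $N$ constraints have $A_{ml}\ne0$. Then the conclusion also holds with $h$ replaced by $h_D=\epsilon^{-2}\ln(1+\epsilon^2\sqrt D)$.

*Proof:* Replace these $N$ constraints by the individual equations $A_{ml}\bullet X_l=A_{ml}\bullet\hat X_l$, for $A_{ml}\ne0$. The feasible set shrinks and still contains $\hat X$, so $\hat X$ remains optimal. Apply Theorem 3.4 with $t=40000h_D$, tolerance $\epsilon$ on the new equations, and tolerance zero elsewhere. Then $W_0=M$ and

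$$
5\sqrt{W_l}\le\frac{5\sqrt{7D}}{1+\epsilon^2\sqrt D}\le14h_D.
$$

Each nonnegative summand $A_{ml}\bullet\hat X_l$ is kept within a factor $1\pm\epsilon$, and hence so is each sum. ∎

## V. Consequences for Downlink Beamforming

If (SDR) is feasible, it is solvable because its sublevel sets are compact. Bound (1) gives an average rank of at most $\sqrt{1+N/L}$. Theorem 3.6 with $M=L$ and the Cauchy–Schwarz inequality give an average rank of at most $1+c_1h$. This solution has the optimal power, meets every SINR constraint, and exceeds each interference limit by a factor of at most $1+\epsilon$.

A larger tolerance brings most users down to a single beam.

**Proposition 5.1:** Suppose that (SDR) is feasible, and let $0<\eta\le1$. There is $X\succeq0$ that meets every SINR constraint, uses no more than the optimal power, exceeds the limits $\tau_m$ by a factor of at most $O(\eta^{-1}\ln(2+N/L))$, and has $\sum_l\operatorname{rank}(X_l)\le(1+\eta)L+1$. All but at most $\eta L+1$ of its blocks have rank one.

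*Proof:* See Appendix F. ∎

## VI. Conclusion

We have extended the rank bound for complex separable SDPs to constraints with tolerances. Exact constraints keep their unit cost, and positive semidefinite approximate constraints only shift the ranks, by an amount whose order is optimal for $\epsilon\le1/25$. We have also found the exact bound for homogeneous individual constraints.

The constants have not been optimized. A weight in (2) falls below one only when $t\epsilon_m^2>20000\ln7$, so the gains from tolerances are asymptotic. The gain in Theorem 4.1 already appears at rank three.

## Appendix

### A. Proofs of Lemma 3.1 and Theorem 4.1

The optimal set is nonempty, closed, convex, and contains no line. It therefore has an extreme point $X$. Write $X_l=V_lV_l^H$ with $V_l$ of full column rank $r_l$. Let $E_l$ be the space of all $\Delta_l\in\mathcal H^{r_l}$ such that $(V_l^HA_{ml}V_l)\bullet\Delta_l=0$ for every $m\in\mathcal I_l$ that is active at $X$.

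We claim that $\sum_l\dim E_l\le|\mathcal I_0|$. Otherwise, some nonzero $\Delta\in\prod_lE_l$ satisfies $(V^HA_mV)\bullet\Delta=0$ for all $m\in\mathcal I_0$. For small $s>0$, both points $X\pm sV\Delta V^H$ are feasible. Their average is optimal, so both are optimal. This contradicts extremality.

Lemma 3.1 follows because $\dim E_l\ge(r_l^2-|\mathcal I_l|)_+$.

In Theorem 4.1, an active individual constraint has $\operatorname{tr}(V_l^HA_{ml}V_l)=0$. Hence $I\in E_l$. If $A_{ml}$ is semidefinite, then $V_l^HA_{ml}V_l=0$, and the constraint does not restrict $E_l$. Thus $\dim E_l\ge\max\{1,r_l^2-q_l\}$ for $r_l>0$, which proves (10).

For the converse, take $C_l=\operatorname{diag}(0_{r_l},I_{K-r_l})$. For each $r_l>0$, choose an orthogonal basis of $\mathcal H^{r_l}$ containing $I$, and pad its elements with zeros. The elements other than $I$ are traceless. Use $\min\{q_l,r_l^2-1\}$ of them as homogeneous individual equations. Use the remaining $\max\{1,r_l^2-q_l\}$ basis elements as joint equations, with their values at $\operatorname{diag}(I_{r_l},0)$. Add trivial equations to reach $M$.

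The optimal value is zero. This confines an optimal $X_l$ to its leading $r_l\times r_l$ block, which the equations force to equal $I$. ∎

### B. Proof of Lemma 3.2

*The potential.* For each test, put $\lambda_i=J\delta_i/96$ and $p_{il}=\|a_{il}\|_F^2$, so that $\sum_lp_{il}\le1$. Define

$$
z_i(\Delta)=\lambda_i(a_i\bullet\Delta-\delta_i)+\frac{48\lambda_i^2}{J}\sum_lp_{il}\Big(1-\frac{\|\Delta_l\|_F^2}{r_l}\Big),\qquad\Psi_g(\Delta)=\sum_{i\in T_g}e^{z_i(\Delta)}.
$$

Then $z_i(0)\le-J\delta_i^2/192$. Starting from $\Delta=0$, we maintain the given equations and the invariants

$$
\|\Delta_l\|\le1,\qquad\operatorname{tr}\Delta_l=0,\qquad z_i(\Delta)\le0,\qquad\Psi_g(\Delta)\le\Psi_g(0).
$$

Since $\|\Delta_l\|_F^2\le r_l$, these imply $a_i\bullet\Delta\le\delta_i$. Call a test *critical* if $z_i>-1/2$. By (3), at most $\sqrt e\,\Psi_g(0)\le W_g-n_g$ tests in $T_g$ are critical.

*The direction.* Suppose that (4) fails. Let $S$ be the set of $l$ with $r_l>3J_l/4$ and $f_l^2>J_lr_l/16$. It is nonempty. Consider Hermitian tuples $H$ with $H_l=0$ for $l\notin S$, and with the range of each $H_l$ inside the span of the eigenvectors of $\Delta_l$ whose eigenvalues lie in $(-1,1)$. They form a space of dimension

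$$
\sum_{l\in S}f_l^2>W_0+\sum_{l\in S}J_lr_l/16.\tag{11}
$$

We impose four groups of homogeneous linear conditions on $H$.

1. The given equations, and $a_i\bullet H=0$ for every critical test. Only families $g\in\{0\}\cup S$ matter, so there are at most $1+W_0+\sum_{l\in S}W_l$ conditions.
2. $\operatorname{tr}H_l=0$ and $\Delta_l\bullet H_l=0$ for $l\in S$.
3. $\sum_{i\in T_g}e^{z_i}\lambda_i\,a_i\bullet H=0$ for $g\in\{0\}\cup S$.
4. At most $(J/18)\sum_{l\in S}r_l$ conditions which ensure, for every $g$, that

$$
\sum_{i\in T_g}e^{z_i}\lambda_i^2(a_i\bullet H)^2\le\frac{36}{J}\sum_l\frac{d_{gl}}{r_l}\|H_l\|_F^2,\qquad d_{gl}=\sum_{i\in T_g}e^{z_i}\lambda_i^2p_{il}.\tag{12}
$$

To construct the last group, fix $g$ and let $S_g=\{l\in S:d_{gl}>0\}$. If $d_{gl}=0$, then $a_{il}=0$ for all $i\in T_g$, so both sides of (12) involve only blocks in $S_g$.

Use the coordinates $H_l'=(d_{gl}/r_l)^{1/2}H_l$ on $\prod_{l\in S_g}\mathcal H^{r_l}$. The right side of (12) becomes $(36/J)\|H'\|_F^2$. The left side becomes a positive semidefinite form of trace $\sum_{l\in S_g}r_l$. At most $(J/36)\sum_{l\in S_g}r_l$ of its eigenvalues exceed $36/J$, and orthogonality to the corresponding eigenvectors gives (12). Since $S_0\subseteq S$ and $S_g\subseteq\{g\}\cap S$ for $g\ge1$, the stated count follows.

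Using $3|S|+2\le5|S|$, the total number of conditions is at most

$$
W_0+\sum_{l\in S}(W_l+5+Jr_l/18).
$$

For $l\in S$, the inequality $r_l>3J_l/4$ gives

$$
\frac{5\sqrt{W_l}\,r_l}{16}\ge\frac{75}{64}W_l\ge W_l,\qquad\frac{Jr_l}{16}-\frac{Jr_l}{18}\ge\frac{J^2}{192}\ge5.
$$

Hence $W_l+5+Jr_l/18\le J_lr_l/16$. By (11), some $H$ with $\|H\|_F=1$ meets all the conditions.

*The step.* Let $s$ be the largest number in $(0,48/J]$ with $\|\Delta_l+sH_l\|\le1$ for all $l$. It exists because $H_l$ annihilates the eigenspaces of $\Delta_l$ for $\pm1$. By condition 2,

$$
z_i(\Delta+sH)=z_i+x_i-y_i,\qquad x_i=s\lambda_i\,a_i\bullet H,\qquad y_i=\frac{48s^2\lambda_i^2}{J}\sum_l\frac{p_{il}\|H_l\|_F^2}{r_l}.
$$

Here $|x_i|\le1/2$ and $0\le y_i\le12/J\le1/2$. Critical tests have $x_i=0$, so every $z_i$ stays nonpositive.

For $|x|\le1/2$ and $0\le y\le1/2$, we have $e^x\le1+x+0.6x^2$ and $e^x(1-e^{-y})\ge e^{-1/2}(3y/4)\ge0.45y$. Therefore

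$$
\Psi_g(\Delta+sH)-\Psi_g(\Delta)\le\sum_{i\in T_g}e^{z_i}x_i+0.6\sum_{i\in T_g}e^{z_i}\big(x_i^2-\tfrac34y_i\big)\le0,
$$

by condition 3 and (12). Thus $\Delta+sH$ satisfies all the invariants.

*Termination.* No $f_l$ ever increases. If $s<48/J$, then some $f_l$ decreases. Every step adds $s^2$ to $\|\Delta\|_F^2$, which never exceeds $\sum_lr_l$. So (4) holds after at most $(1+J^2/48^2)\sum_lr_l$ steps. ∎

### C. Proof of Lemma 3.3

By (5), $r^\pm\le r$, which proves the last assertion. By homogeneity, we may now take $J=4$ and $r>3$. By convexity, we may assume $|r^+-r^-|=\min\{f,r-f\}$.

If $f\ge r/2$, then $\{r^+,r^-\}=\{r,f\}$ and $f^2>r/4$. Inequality (6) becomes

$$
(r-3)^2-(r-4)_+^2+r/4\le f^2-(f-3)_+^2.
$$

The right side is nondecreasing in $f$, so this case reduces to $f=r/2$.

It remains to treat $f\le r/2$, where $\{r^+,r^-\}=\{r/2+f,r/2\}$. With $u=r/2-2$, we must show that

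$$
\Lambda:=(u+f-1)_+^2+(u-1)_+^2\le4u_+^2+(f^2-1-u/2)_+,\qquad0\le f\le u+2.
$$

There are four cases.

- If $u\le0$, then $\Lambda\le(f-1)_+^2\le(f^2-1)_+$.
- If $0<u<1$ and $f\le1+u$, then $\Lambda\le4u^2$.
- If $0<u<1$ and $f>1+u$, then $\Lambda-f^2=(u-1)^2+2f(u-1)\le3u^2-2u-1$.
- If $u\ge1$, then $\Lambda-f^2=2(u-1)^2+2f(u-1)\le4u^2-2u-2$.

The first two cases give the claim directly. In the last two, $\Lambda-f^2\le4u^2-1-u/2$, which also suffices. ∎

### D. Proof of Theorem 3.4

Step 1 of Algorithm 1 restricts (P) to matrices whose ranges lie in those of the $\hat X_l$. It preserves ranks, constraint values, and the numbers $\nu_m$. We may therefore assume $\hat X=I$, so that

$$
\nu_m=(A_m^++A_m^-)\bullet I.\tag{13}
$$

Suppose first that every $w_m=1$. Replace each constraint by the equation $A_m\bullet X=A_m\bullet\hat X$. The point $\hat X$ remains optimal. Lemma 3.1 and the inequality $(r-\sqrt q)_+^2\le(r^2-q)_+$ give (7) and (8).

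Otherwise $t>20000\ln7>32$, and we run Algorithm 1. Assign the equations and tests arising from $m\in\mathcal I_g$ to family $g$. The objective supplies the uncounted equation.

Each test has $\|a\|_F\le1$, since the Frobenius norm of a positive semidefinite tuple is at most its total trace. It also has $J\delta^2=t\epsilon_m^2/100$. A constraint with $w_m<1$ produces at most four tests, whose contribution to (3) is at most

$$
4\sqrt e\,\exp(-t\epsilon_m^2/19200)\le w_m.
$$

So Lemma 3.2 applies in every round, with the numbers $W_g$ of (2).

*Ranks.* Initially $G_J(X)=0$ for $J=t(4/3)^{k_0}\ge K$. Suppose that $G_J(X)\le W_0$ at the start of a round. Apply Lemma 3.3 to block $l$ at level $J_l$, and note that $3J_l/4\le3J/4+5\sqrt{W_l}$. Summing and using (4), we get

$$
G_{3J/4}(X^+)+G_{3J/4}(X^-)\le G_J(X)+W_0\le2W_0.
$$

The chosen sign therefore gives $G_{3J/4}\le W_0$. By induction, $G_t\le W_0$ at the end, which is (8).

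*Errors.* Every round preserves positive semidefiniteness, the objective, and the constraints of weight one. Let $w_m<1$ and $P\in\{A_m^+,A_m^-\}$. If $P\bullet X=0$, then $V^HPV=0$, and the value remains zero. Otherwise, round $k$ multiplies $P\bullet X$ by a factor in $[1-\delta_k,1+\delta_k]$, for either sign, where $\delta_k=(\epsilon_m/10)(3/4)^{k/2}$.

Since $\sum_{k\ge1}\delta_k<0.65\epsilon_m$, the product of these factors lies between $1-0.65\epsilon_m$ and $e^{0.65\epsilon_m}\le1+\epsilon_m$. Hence $|P\bullet X^\star-P\bullet I|\le\epsilon_mP\bullet I$. Adding the two parts and using (13) proves (7). ∎

### E. Proof of Theorem 3.7

We use two standard facts. The unit ball and unit sphere of an $n$-dimensional real normed space have $\theta$-nets of size at most $(1+2/\theta)^n$. For Hermitian $A$, the norm $\|A\|$ is at most twice the maximum of $|u^HAu|$ over a $1/4$-net of the unit sphere.

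It follows that, on a complex subspace of dimension at most $2b$, at most $9^{4b}$ approximate constraints $|u^HXu-1|\le\epsilon$ force the compression of $X-I$ to have norm at most $2\epsilon$. We say that these constraints *control* the subspace. Unused constraints can always be filled in with trivial ones.

Call positive integers $(B,b)$ *admissible* if

$$
B\le(25\epsilon)^{-2},\qquad B\,9^{4b}\le d.
$$

Put $j=Bb$, and note that $N=d^2+2d\sqrt M$. We give two constructions for an admissible pair.

*Construction 1: rank at least $j/2$.* Take $K=j$, and divide the coordinates into $B$ groups of size $b$. Control the span of every pair of groups, allowing equal groups. This needs at most $B^29^{4b}\le d^2\le N$ constraints. Every $b\times b$ block of $X-I$ then has norm at most $2\epsilon$, so

$$
\dim\ker X\le\|X-I\|_F^2\le4\epsilon^2bB^2\le j/2.
$$

*Construction 2: rank at least $\sqrt M+j/4-2$, provided $j\le\sqrt M/2$.* Put

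$$
p=\lfloor\sqrt M/2+j/4\rfloor,\qquad K=2p,\qquad k=\lceil j/4\rceil.
$$

Then $j\le p\le\sqrt M$. Given matrices $G_1,\dots,G_p\in\mathbb C^{j\times p}$ with orthonormal rows, and row vectors $z=(z_1,\dots,z_p)$ in $\mathbb C^j$, let $Y(z)$ be the $p\times p$ matrix with rows $z_iG_i$. We claim that the $G_i$ can be chosen so that the $k$th largest singular value satisfies

$$
\sigma_k(Y(z))\le12\max_i\|z_i\|\qquad\text{for all }z.\tag{14}
$$

Let the $G_i$ be the first $j$ rows of independent Haar unitary matrices. Consider the real trilinear form

$$
F(z,P,Q)=\operatorname{Re}\operatorname{tr}(P^HY(z)Q),\qquad P,Q\in\mathbb C^{p\times k},
$$

on the balls $\max_i\|z_i\|\le1$, $\|P\|_F\le1$, and $\|Q\|\le1$. If $P_i$ is the $i$th row of $P$, then $F=\sum_i\operatorname{Re}(z_iG_iQP_i^H)$.

The summands are independent. The $i$th is distributed as $\|z_i\|\|QP_i^H\|$ times one coordinate of a uniform point on the unit sphere of $\mathbb R^{2p}$. That coordinate is symmetric, and its even moments are at most those of a centered Gaussian of variance $1/(2p)$. Since $\sum_i\|z_i\|^2\|QP_i^H\|^2\le1$, we get $\mathrm E\,e^{\lambda F}\le e^{\lambda^2/(4p)}$ for all real $\lambda$.

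The three balls have total real dimension $2pj+4pk\le12pk$. Take a $1/6$-net of each in its own norm. The product net has at most $13^{12pk}$ points, so the exponential moment bound gives

$$
\mathrm E\max_{\rm net}F\le\sqrt{12k\ln13}<6\sqrt k.
$$

Trilinearity gives $\sup F\le\max_{\rm net}F+\frac12\sup F$. Hence $\sup F\le12\sqrt k$ for some choice of the $G_i$. Let $\sqrt kP$ and $Q$ consist of the leading $k$ left and right singular vectors of $Y(z)$. Then $F\ge\sqrt k\,\sigma_k(Y(z))$, which proves (14).

Now use the exact constraints to require that

$$
X=\begin{bmatrix}I&Y(z)\\Y(z)^H&I\end{bmatrix}\quad\text{for some }z.
$$

This affine space has real dimension $2pj=Kj$. It is therefore defined by $K^2-Kj\le(K-j/2)^2\le M$ equations.

Divide the rows of each $G_i$ into $B$ groups $G_{is}$ of size $b$. For every $(i,s)$, control the span of $(e_i,0)$ and $\{0\}\times\operatorname{range}(G_{is}^H)$, where $e_i$ is the $i$th coordinate vector. This needs at most $pB9^{4b}\le d\sqrt M\le N$ constraints. They force each of the $B$ segments of $z_i$ to have norm at most $2\epsilon$. Thus $\|z_i\|\le2\epsilon\sqrt B\le2/25$, and (14) gives $\sigma_k(Y(z))<1$.

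The nullity of $X$ is the multiplicity of the singular value $1$ of $Y(z)$. Hence

$$
\operatorname{rank}(X)\ge2p-(k-1)\ge\sqrt M+j/4-2.
$$

*Choice of parameters.* If $h$ is bounded by an absolute constant, the theorem holds for small enough $c_2$. Indeed, it is trivial for $M=0$, and for $M\ge1$ the exact equations can fix $X=I_{\lfloor\sqrt M\rfloor}$. We may therefore assume $h\ge176000$, and so $d\ge h\ge9^4$.

Let $B_0=\lfloor\min\{(25\epsilon)^{-2},d/9^4\}\rfloor\ge1$. Let $b_0\ge1$ be the largest integer for which $(B_0,b_0)$ is admissible, and put $j_0=B_0b_0$.

If the minimum is $d/9^4$, then $j_0\ge h/(2\cdot9^4)$. Otherwise,

$$
B_0\ge\frac1{1250\epsilon^2},\qquad\frac d{B_0}\ge\max\{9^4,625\epsilon^2d\}\ge1+\epsilon^2d,\qquad b_0\ge\frac{\ln(d/B_0)}{8\ln9}.
$$

In both cases $j_0\ge h/22000\ge8$.

If $j_0\ge4\sqrt M$, Construction 1 gives rank at least $j_0/2\ge\sqrt M+j_0/4$. Otherwise, start from $(B_0,b_0)$ and decrease one entry by one at a time, keeping both positive. Each move at most halves the product, so we reach an admissible pair with $j_0/16<j\le j_0/8<\sqrt M/2$. Construction 2 then gives rank at least $\sqrt M+j_0/64-2$. ∎

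### F. Proof of Proposition 5.1

Apply Theorem 3.4 to (SDR), with tolerance zero on the SINR constraints, tolerance one on the others, and $t=20000\ln(7(1+N/L))$. Then $W_0\le2L$. We obtain a point $VV^H$ with interference values at most $2\tau_m$. By the Cauchy–Schwarz inequality, its ranks satisfy $\sum_lr_l\le(t+2)L$.

Put $\Gamma=(t+2)/\eta$. Minimize the power of $VYV^H$ over $Y_l\in\mathcal H^{r_l}$ with $0\preceq Y_l\preceq\Gamma I$, keeping the $L$ SINR constraint values and $\sum_l\operatorname{tr}Y_l$ equal to their values at $Y=I$. Take an extreme point $Y$ of the optimal set, and let $f_l$ count the eigenvalues of $Y_l$ in $(0,\Gamma)$.

The perturbation argument of Appendix A, applied on the corresponding eigenspaces, gives $\sum_lf_l^2\le L+1$. The trace equation allows at most $\sum_lr_l/\Gamma\le\eta L$ eigenvalues equal to $\Gamma$. So $X=VYV^H$ has total rank at most $(1+\eta)L+1$.

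Its power is at most that of $VV^H$, and its interference values are at most $2\Gamma\tau_m$. The SINR constraints force every block to be nonzero, which gives the last assertion. ∎
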